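# Lower Bounds for the Automatic Generation of Order Statistics

Claude

*Autonomous unpublished manuscript*

An automatic generator for the $r$-th order statistic of a sample of size $n$ learns about the distribution by evaluating its CDF and the first two derivatives. We determine the expected number of evaluations that exact generation requires, in the worst case over $T_c$-concave densities with known mode ($-1<c\le0$). Other computation is not counted. Including the set-up, the maximum needs order $\log n$ evaluations and the median needs $\log_2\log_2n+O(1)$. If a table of $n^\alpha$ evaluations is prepared before $r$ is known, the cost for the worst rank tends to 0 for $\alpha>1/6$, to 1 for $1/14<\alpha<1/6$, to 2 for $1/30<\alpha<1/14$, and so on. For a uniformly random rank the thresholds are $1/6,1/14,1/42,1/126,\dots$. With a table of size $N$, $n^{1/6}\le N\le n$, the worst rank costs order $\sqrt n/N^3+(\log n)^2/N^2$.

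Categories and Subject Descriptors: G.3 [**Mathematics of Computing**]: Probability and Statistics—*random number generation*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: order statistics, automatic algorithms, lower bounds, set-up cost, T-concave

## 1. INTRODUCTION

Let $X_{(r)}$ be the $r$-th smallest of $n\ge2$ iid variates with density $f$ and CDF $F$, and put $k=\min(r,n+1-r)$. The density of $X_{(r)}$ is
$$g(x)=f(x)\,\beta_r(F(x)),\qquad \beta_r(u)=r\binom nr u^{r-1}(1-u)^{n-r}.$$
When we sample from $g$, the expensive operation is usually the evaluation of $F$.

The quick elimination method of Devroye [1980] generates a maximum in expected time $O(\log n)$ after one inversion of $F$. Hörmann and Derflinger [2002] showed that $g$ inherits log-concavity from $f$, and that the extremes inherit $T_c$-concavity for $-1/2\le c\le0$. Transformed density rejection ([Gilks and Wild 1992], [Hörmann 1995]) with $N$ design points then needs only $O(N^{-2})$ evaluations per variate. Their set-up, however, belongs to one pair $(n,r)$, and for large $n$ it starts with an approximate numerical inversion. This leaves two questions. Can the whole cost, including that inversion, be bounded in $n$? And how large must a table be if it is to serve all ranks?

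Known results do not answer them. The uniformly fast generators of Devroye [1984; 2026] would require the mode of $g$. Chewi et al. [2022] proved a tight $\log\log\kappa$ bound for sampling a strongly log-concave density with condition number $\kappa$, in a model without the CDF. Tables for the inverse CDF [Hörmann and Leydold 2003] give approximate variates. Optimal orders of root finding were studied by Brent et al. [1973], and for monotone concave functions in [arXiv:2612.46638]. These make a $\log\log n$ term plausible, but they do not concern extreme ranks, tables or exact sampling.

In this paper we answer both questions by lower bounds for all randomized algorithms, together with a matching generator. The total cost lies between two expressions of the form $\text{const}\cdot\log(n/k)+\log_2\log_2(2k)+O(1)$, so it is unbounded for every sequence of ranks. The threshold table size for $t$ further evaluations is $n^{1/(2^{t+3}-2)}$ for the worst rank. For a random rank and $t\ge1$ it is $n^{1/(14\cdot3^{t-1})}$.

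Section 2 describes the model and the generator. Section 3 contains the lower bounds and the main theorems, and Section 4 treats random ranks. In Section 5 we compare the results with the existing methods.

## 2. AUTOMATIC ALGORITHMS WITH A TABLE

Let $T_0(y)=\log y$ and $T_c(y)=-y^c$ for $c<0$. A density is $T_c$-concave if its support is an interval on which $T_c\circ f$ is concave. We fix $c\in(-1,0]$ and assume that a mode is known. After an affine change of variable we may work in the class $\mathcal P_c$ of $T_c$-concave densities with $f(0)=\max f=1$.

An **evaluation** at $x$ returns $F(x)$, $f(x)$ and the right derivative $f'(x)$. The lower bounds remain true if it returns the germ of $F$ at $x$. Random numbers and computations with real numbers are free. An algorithm must return an exact copy $X$ of $X_{(r)}$ for every $f\in\mathcal P_c$. We study three costs, each an infimum over algorithms.

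- $W(n,r)$ is the expected total number of evaluations for the worst $f$.
- $E(n,N)$ refers to algorithms whose set-up makes at most $N$ evaluations, knowing $n$ but not $r$. It is the expected number of further evaluations for the worst pair $(f,r)$. If the set-up is randomized, the output must be exact for each of its outcomes, so that repeated calls are independent.
- $\bar E(n,N)$ is defined in the same way for the worst $f$, with $r$ uniform on $\{1,\dots,n\}$. Exactness is still required for every $r$.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $c$ and on any subscripts. We write
$$D_t=2^{t+2}-1,\qquad p=\frac1{1+c},\qquad \eta=\frac1{2+2p},\qquad m(u)=u(1-u),\qquad L=\frac{m(F)}f .$$

LEMMA 1. *Let $f\in\mathcal P_c$ and $0<F(x)<1$.*

*(i) On $[x-\eta L(x),x+\eta L(x)]$ we have $0<F<1$, $f\asymp f(x)$, $m(F)\asymp m(F(x))$ and $|f'|\lesssim f(x)/L(x)$. Between $x$ and either end, $\log(F/(1-F))$ changes by an amount in $[2\eta/3,2\eta]$.*

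*(ii) If $F(x)\ge1/2$, then $F(x)$ and $f(x)$ determine a hat for $f$ on $[x,\infty)$ with area $\lesssim1-F(x)$. The mirror image holds if $F(x)\le1/2$.*

*(iii) A point with $1/4\le F\le3/4$ can be found with $O(1)$ evaluations.*

PROOF. If $f'(x)>0$, the tangent of $T_c\circ f$ at $x$ gives a hat on $(-\infty,x]$ with area $pf(x)^2/f'(x)$. Together with its mirror image this yields
$$-pf^2/(1-F)\le f'\le pf^2/F, \tag{1}$$
which is a form of Lemma 1 of Hörmann and Derflinger [2002]. Hence $|f'|/f\le p/L$ and $|L'|=|1-2F-Lf'/f|\le1+p$. So $L$ stays between $L(x)/2$ and $3L(x)/2$ on the part of the interval in (i) where $0<F<1$. As $\log(F/(1-F))$ has derivative $1/L$, it stays bounded there, and the interval cannot reach an end of the support. All claims of (i) follow.

For (ii), integration of (1) gives $f\le2^pf(x)$ on $[x,\infty)$. Put $\ell=(1-F(x))/f(x)$. By unimodality $f(x+2\ell)\le f(x)/2$, since otherwise $[x,x+2\ell]$ would have mass above $1-F(x)$. Beyond $x+2\ell$, therefore, $T_c\circ f$ lies below the line through $(x,T_c(f(x)))$ and $(x+2\ell,T_c(f(x)/2))$. Since $c>-1$, the resulting hat has area $\lesssim\ell f(x)$.

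In the same way $f(\pm2)\le1/2$, which gives one integrable hat for all of $\mathcal P_c$. So the quartiles lie in a fixed interval. They are at least $1/2$ apart, and bisection proves (iii). □

We call an interval $B$ between $x$ and $x\pm\eta L(x)$ a **block** and put $m_B=m(F(x))$. Inside it we use **block units**: lengths are divided by $|B|$ and values of $F$ by $f(x)|B|=\eta m_B$. In these units $f\asymp1$, $|f'|\lesssim1$, and $\psi=f^{c-1}f'$ is bounded and nonincreasing. For subintervals of $B$ define
$$s([x,y])=y-x+\psi(x)-\psi(y).$$
This quantity is additive, is known from evaluations at the two ends, and satisfies $s(B)\lesssim1$. The oscillation of $f'=f^{1-c}\psi$ on an interval $Q$ is $\lesssim s(Q)$. If $\Pi_z$ is the quadratic Taylor polynomial of $F$ at $z$, then for $x,z\in Q$
$$|f(x)-\Pi_z'(x)|\le C_0s(Q)|x-z|,\qquad |F(x)-\Pi_z(x)|\le C_0s(Q)(x-z)^2. \tag{2}$$

In the following algorithm $q=(r-1)/(n-1)$ is the mode of $\beta_r$, $x^*=F^{-1}(q)$, and $M_0$ is a sufficiently large constant. For $k\ge2$ we require $\gamma\le\min(q,1-q)$. The blocks resemble the Newton–Raphson partitions in Chapter VII of Devroye [1986], and the halving rule is of the type introduced by Birman and Solomyak [1967].

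**Algorithm: OSTAB**

**Required:** $\gamma\in(0,1/4]$, numbers $M_B\ge M\ge M_0$, an integer $t\ge0$.

**Setup**
1. Find a point with $1/4\le F\le3/4$.
2. Starting there, iterate $x\leftarrow x+\eta L(x)$ until $F\ge1-\gamma$. From the same start iterate $x\leftarrow x-\eta L(x)$ until $F\le\gamma$. This gives the blocks.
3. In each block $B$ halve every interval with $s(Q)|Q|>M_B^{-2}$ until none is left. The resulting intervals are the **cells**.

**Generator**

4. If $k\ge2$, let $Q$ be a cell containing $x^*$ and $z_0$ one of its ends. For $i=1,\dots,t$ evaluate at the point $z_i\in Q$ that minimizes $|\Pi_{z_{i-1}}-q|$. Split $Q$ at these points.
5. In each cell let $z$ be the end with $F(z)$ closest to $q$. Let $g_+(x)$ and $g_-(x)$ be the largest and smallest values of $f(x)\beta_r(F(x))$ permitted by (2).
6. Outside the blocks put $g_-=0$, and let $g_+$ be the hat of Lemma 1(ii) multiplied by $b=\sup\{\beta_r(u):\min(u,1-u)\le\gamma\}$.
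7. Return a variate obtained by rejection with hat $g_+$ and squeeze $g_-$.

The output is exact because $g_-\le g\le g_+$. No concavity of $g$ is needed. After Step 4, let $s^*$ be the value of $s$ for the cell containing $x^*$, and let $d=|z-x^*|$ for the end $z$ chosen in that cell, in block units. For $k=1$ put $s^*=d=0$.

LEMMA 2. *There are $O(\log(1/\gamma))$ blocks, and $\sum_Bm_B^\alpha=O_\alpha(1)$ for $\alpha>0$. The set-up uses $O(1+\sum_BM_B)$ evaluations. For a constant $C_1\ge1$ and the block $B$ containing $x^*$,*
$$s^*d^2\lesssim(C_1/M_B)^{D_t}.$$

PROOF. The first two claims follow from Lemma 1(i). As $s$ is additive, the number of intervals of length $2^{-i}$ that are halved in $B$ is $\lesssim\min(2^i,M_B^22^{-i})$. The sum over $i$ is $O(M_B)$.

Put $d_i=|z_i-x^*|$. For large $M_0$, (2) gives $\Pi_{z_i}'\gtrsim1$ on $Q$. Moreover $|\Pi_{z_i}(z_{i+1})-q|\le|\Pi_{z_i}(x^*)-q|$. Applying (2) to the interval $Q_i$ between $z_i$ and $x^*$, we get
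$$d_{i+1}\le C_1s(Q_i)\,d_i^2. \tag{3}$$
Thus $d_t\le|Q|(C_1s(Q)|Q|)^{2^t-1}$. We have $s(Q)|Q|\le M_B^{-2}$, and $|Q|\le M_B^{-1}$ because $|Q|\le s(Q)$. Since $s^*\le s(Q)$ and $d\lesssim d_t$, the bound follows. □

LEMMA 3. *Whatever points are used to split $Q$ in Step 4, the expected number of evaluations in Step 7 is $\lesssim M^{-2}+\sqrt k\,s^*d^2+\gamma b$.*

PROOF. Since $g$ has area 1, this number is $\int(g_+-g_-)$. The tails contribute $O(\gamma b)$.

Within the blocks write $u=F(x)$, and let $e(u)$ be the error bound for $F(x)$ in (2), converted to the original units. In a cell not containing $x^*$, the value $F(z)$ lies between $u$ and $q$, so $e(u)\lesssim M^{-2}|u-q|$. In the cell of $x^*$ we use $(x-z)^2\le2(x-x^*)^2+2d^2$. In both cases
$$e(u)\le\delta|u-q|+\varepsilon,\qquad \delta\asymp M^{-2},\quad \varepsilon\lesssim m(q)s^*d^2 .$$
For large $M_0$ we have $\delta\le1/4$, the permitted values of $f$ are positive, and those of $F$ lie in $(0,1)$. Hence
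$$g_+(x)-g_-(x)\lesssim f(x)\Big(M^{-2}\beta_r(u)+\int_{|v-u|\le2e(u)}|\beta_r'(v)|\,dv\Big).$$
The condition $|v-u|\le2e(u)$ implies $|v-u|\le4(\delta|v-q|+\varepsilon)$. By Fubini's theorem the blocks therefore contribute
$$\lesssim M^{-2}+\int_0^1|\beta_r'(v)|\,(\delta|v-q|+\varepsilon)\,dv\le M^{-2}+\delta+2\varepsilon\beta_r(q).$$
The last step uses unimodality and integration by parts. Finally $m(q)\le k/n$, and Stirling's formula gives $\beta_r(q)\lesssim n/\sqrt k$. □

## 3. LOWER BOUNDS FOR T-CONCAVE DISTRIBUTIONS

We need two lemmas. The first says that an algorithm can hardly skip a level in a chain of hidden intervals. Such chains are a classical device in optimization [Nemirovsky and Yudin 1983].

LEMMA 4. *Choose $F$, $r$ and closed, possibly empty, intervals $I'\subset I$ by a random experiment independent of the algorithm. Suppose that a $\sigma$-field $\mathcal G$ of this experiment determines $r$, $I$ and $F$ outside $I$, and that $P(x\in I'\mid\mathcal G)\le\pi$ for all $x$. Then, with probability at least $P(X\in I')-\pi$, the algorithm evaluates in $I$ and its first evaluation there lies outside $I'$.*

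PROOF. List all evaluation points, including those of the set-up, followed by $X$. The first entry that lies in $I$ is determined by $\mathcal G$ and the random numbers of the algorithm. So it lies in $I'$ with probability at most $\pi$. If it does not, but $X\in I'$, then it is an evaluation point. □

Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to 1 on $[-1/4,1/4]$ and with support inside $(-1/2,1/2)$. The letter $a$ denotes a sufficiently small positive constant, chosen anew in each construction.

Let $f_0(x)=\sqrt x$ on $[0,1]$ and $f_0(x)=1$ on $[1,4/3]$, with CDF $F_0$. For $x\le1$ we have $F_0(x)=\Phi(x):=\frac23x_+^{3/2}$. Our modifications keep the density concave on its support and leave it unchanged on $[1,4/3]$. After the fixed shift that moves $7/6$ to 0, they all belong to every $\mathcal P_c$.

Write $J(y,\theta)=[(1-\theta)y,(1+\theta)y]$ for $0<\theta\le1/8$. The intervals
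$$J(y_i,\theta),\qquad y_i=\tfrac12e^{-3i\theta},\quad i=1,2,\dots \tag{4}$$
are disjoint. The second lemma hides a quantile in such an interval. Each level moves a fixed fraction of the available curvature of $f$ into the next, much shorter, interval.

LEMMA 5. *Let $(1+\theta)y<1$, $q=F_0(y)\ge1/(n+1)$ and $r=\lceil(n+1)q\rceil$. For integers $K\ge1$ and $t\ge0$ there are a random modification of $F_0$ inside $J_0=J(y,\theta)$, with concave density, and intervals $J_0\supset\dots\supset J_{t+1}$ with the following properties. Lemma 4 applies to $J_{j+1}\subset J_j$ with $\pi=2^{-j-1}/K$, and for an absolute constant $C_2$*
$$P(X_{(r)}\notin J_{t+1})\le(nq)^{-1}(C_2K/\theta)^{2D_t}. \tag{5}$$

PROOF. Put $\varphi=\sqrt{(1+\theta)y}$. Any concave density that equals $f_0$ outside $J_0$ is increasing on $J_0$, so it lies between $\varphi/2$ and $\varphi$ there. We construct CDFs $F_j$ with concave densities, smooth on $J_0$, and intervals $J_j=[x_j-w_j,x_j+w_j]$ such that
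$$F_j(x_j)=q,\qquad -F_j'''\ge\varphi v_j/w_j^2\ \text{ on }J_j,\qquad v_j\le1. \tag{6}$$
This holds for $j=0$ with $x_0=y$, $w_0=\theta y$ and $v_0=\theta^2/8$. Put
$$K_j=2^{j+1}K,\qquad w_{j+1}=av_jw_j/K_j,\qquad v_{j+1}=av_jw_{j+1}/w_j .$$
Choose $x_{j+1}=x_j+3iw_{j+1}$ with $i$ uniform on $\{1,\dots,K_j\}$. The $K_j$ candidates for $J_{j+1}$ are disjoint.

Define $H$ by $H(0)=H'(0)=H''(0)=0$ and $H'''(z)=-\chi(z/(4w_{j+1}))/w_{j+1}$. Then $|H''|\le2$, $|H'|\le2|z|$ and $|H|\le z^2$. With $z=x-x_{j+1}$ set
$$F_{j+1}(x)=F_j(x)+\chi(z/w_j)\Big(q-F_j(x_{j+1})+\frac{a\varphi v_j}{w_j}H(z)\Big).$$
The added term is supported inside $J_j$, and $F_{j+1}(x_{j+1})=q$. Its third derivative is the nonpositive term $(a\varphi v_j/w_j)\chi H'''$ plus terms containing derivatives of $\chi$. Since $|q-F_j(x_{j+1})|\le3a\varphi v_jw_j$, the latter are $O(a\varphi v_j/w_j^2)$. By (6) the density stays concave if $a$ is a small absolute constant. On $J_{j+1}$ both cut-off factors equal 1, so there
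$$-F_{j+1}'''\ge\frac{a\varphi v_j}{w_jw_{j+1}}=\frac{\varphi v_{j+1}}{w_{j+1}^2}.$$
This proves (6). We take $F=F_{t+1}$. Outside $J_j$ it equals $F_j$, so the first $j$ choices generate a suitable $\mathcal G$.

The numbers $\zeta_j=a^2v_j/(2K_j)$ satisfy $\zeta_{j+1}=\zeta_j^2$ and $w_{j+1}/w_j\ge\zeta_j$, and $\zeta_0\ge(a\theta/(6K))^2$. Hence
$$w_{t+1}\ge\theta y\,\zeta_0^{2^{t+1}-1}\ge y\,(a\theta/(6K))^{D_t}.$$
So $F(J_{t+1})$ contains all points within $\varphi w_{t+1}/2\ge\frac34q(a\theta/(6K))^{D_t}$ of $q$. The beta variate $U=F(X_{(r)})$ satisfies $\mathbb E(U-q)^2\le3q/n$, and Chebyshev's inequality gives (5). □

Our first main result concerns the total cost.

THEOREM 6. *There is a constant $A=A(c)$ such that for all $n\ge2$ and $1\le r\le n$*
$$A^{-1}\log\frac nk-A\ \le\ W(n,r)-\log_2\log_2(2k)\ \le\ A\log\frac nk+A .$$

PROOF. For the upper bound run OSTAB with $\gamma=k/(4n)$, $M_B=\max(M_0,2C_1)$ and the least $t$ with $2^{D_t}\ge\sqrt k$. We have $\gamma b\le1$. For $k=1$ this follows from $\beta_r\le n$. For $k\ge2$ it follows from unimodality, because the mode of $\beta_r$ lies in $[2\gamma,1-2\gamma]$. Lemmas 2 and 3 give the claim.

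For the lower bound we may assume $r=k$ by reflection. We first hide the left end of the support. For small $a$, both functions $\Phi(z\pm a\chi(z))$ on $[-1,1]$ have a derivative that is concave on its support. Indeed, they vanish for $z\le-1/4$, are translates of $\Phi$ on $[-1/4,1/4]$, and are $C^3$-close to $\Phi$ on $[1/4,1]$, where $\Phi'''<0$.

Let $\lambda=a/2$, $b_0=0$ and $b_{j+1}=b_j+\sigma_ja\lambda^j$ with independent fair signs $\sigma_j$. Put $I_j=[b_j-\lambda^j,b_j+\lambda^j]$. Suppose the current CDF equals $\Phi(z)$ on $I_j$, where $z=x-b_j$. We replace it there by
$$\Phi\big(z-\sigma_ja\lambda^j\chi(z/\lambda^j)\big).$$
By homogeneity of $\Phi$ the density stays concave. The new CDF equals $\Phi(x-b_{j+1})$ on $I_{j+1}$, and the two candidates for $I_{j+1}$ are disjoint.

Let $\Phi(y)=q=k/(n+1)$. As $q\le1/2$, we have $9y/8<1$. Stop at the largest $l$ with $\lambda^l>9y/8$, so that $l+1\gtrsim\log(n/k)$. Then apply Lemma 5, whose construction is local, to $b_l+J(y,1/8)\subset I_l$. Use $K=1$ and the largest $t$ with $(8C_2)^{2D_t}\le\sqrt k$. If there is no such $t$, then $k$ is bounded and we omit this stage.

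Markov's inequality gives $P(X\notin I_j)\le q/\Phi(\lambda^j)\le\lambda^{l-j}$. By Lemma 4 with $\pi=1/2$, the expected number of evaluations outside $I_l$ is at least
$$\sum_{j=1}^l\big(\tfrac12-\lambda^{l-j}\big)\ge l/2-2.$$
By Lemmas 4 and 5, the expected number inside $I_l$ is at least $(t+1)(1-2/\sqrt k)-1=\log_2\log_2(2k)-O(1)$. □

*Remark.* Knowing the support does not help. For a tiny $\delta>0$, replace $\log f$ to the left of $b_l+\delta$ by the minimum of the affine functions
$$\tfrac12\log\delta+\kappa(x-b_l-\delta)\quad\text{and}\quad\Lambda_j(x-b_j+\lambda^j/2),\quad 0\le j\le l.$$
Choose $\Lambda_l,\dots,\Lambda_0$ successively so large that, to the left of $I_j$, the $j$-th function lies below those with larger index and below the first one, for all signs and all $\kappa\in[1/\delta,2/\delta]$. The new tail has mass above $\Phi(\delta)$ for $\kappa=1/\delta$ and below it for $\kappa=2/\delta$, so some $\kappa$ preserves the mass. The resulting density is log-concave with support $(-\infty,4/3]$, and $F$ outside $I_j$ still depends only on $b_0,\dots,b_j$. The probabilities in the proof change by at most $n\Phi(\delta)$.

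Next we find the exact number of evaluations that a table of polynomial size leaves to the generator.

THEOREM 7. *Fix $t\ge0$, and let $n\to\infty$ with $N=N(n)\ge1$. If $N^{D_t}/\sqrt n\to\infty$, then $\limsup E(n,N)\le t$. If $N^{D_t}/\sqrt n\to0$, then $\liminf E(n,N)\ge t+1$.*

PROOF. Let $A_t\log n\le N\le n$. Run OSTAB with
$$\gamma=n^{-3},\qquad M_B=a_tN\big(1/\log n+m_B^{1/(2D_t)}\big).$$
For small $a_t$ and large $A_t$ we have $M_B\ge M_0$, and by Lemma 2 the set-up uses at most $N$ evaluations. Further $\gamma b\le n^{-2}$, and for $k\ge2$ the block of $x^*$ satisfies $k\lesssim nm_B$. Lemmas 2 and 3 give
$$E(n,N)\le t+O_t\big(\sqrt n\,N^{-D_t}+(\log n)^2N^{-2}\big). \tag{7}$$
As $E$ is nonincreasing in $N$, the first claim follows.

For the second, fix an integer $K\ge8$ and put $\theta=1/(KN)$. Pick one of the first $KN$ intervals (4) uniformly and apply Lemma 5 to it. Here $q$ is bounded away from 0, so the right side of (5) tends to 0. Until the set-up evaluates in the chosen interval, it runs as it does for $F_0$. It therefore evaluates there with probability at most $1/K$. By Lemma 4, each of the $t+1$ disjoint sets $J_j\setminus J_{j+1}$ receives an evaluation after the set-up with probability at least $1-2/K-o(1)$. Now let $K\to\infty$. □

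Above the largest threshold we can also give the rate at which the cost vanishes.

THEOREM 8. *For all sufficiently large $n$ and $n^{1/6}\le N\le n$,*
$$E(n,N)\asymp\frac{\sqrt n}{N^3}+\frac{(\log n)^2}{N^2}.$$

PROOF. The upper bound is (7) with $t=0$. For the lower bound fix the random numbers of the set-up and run it on $F_0$. Among the first $2N$ intervals (4), at least $N$ contain no evaluation point. Call these *free*, and put $u_i=F_0(y_i)$, $\Delta_i=a\theta^3u_i$ and
$$G(x)=F_0(x)+\sum_{i\text{ free}}\Delta_i\,\chi\Big(\frac{x-y_i}{\theta y_i}\Big).$$
The $i$-th term has third derivative $O(ay_i^{-3/2})$, while $F_0'''=-x^{-3/2}/4$. So $G$ has a concave density, and it produces the same table.

The generator behaves identically for $F_0$ and $G$ unless it evaluates. The probability that it evaluates is thus at least the total variation distance between the two laws of $X_{(r)}$. Comparing them on the union of the free intervals $[(1-\theta)y_i,y_i]$, we see that this probability is at least
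$$\sum_{i\text{ free}}\int_{u_i}^{u_i+\Delta_i}\beta_r(u)\,du. \tag{8}$$

First take $\theta=1/N$ and $r=\lceil(n+1)u_i\rceil$, with $i$ uniform on $\{1,\dots,2N\}$. The $u_i$ lie in a fixed compact subset of $(0,1)$, and $\Delta_i\asymp N^{-3}\le n^{-1/2}$. By Stirling's formula $\beta_r\gtrsim\sqrt n$ on $[u_i,u_i+\Delta_i]$. The mean of (8) is therefore $\gtrsim\sqrt n/N^3$.

Then take $\theta=(\log n)/(18N)$, so that all $u_i\gtrsim n^{-1/2}$, and choose $r$ with probability proportional to $1/r$. For $u\ge1/n$,
$$\sum_{r=1}^n\frac{\beta_r(u)}r=\frac{1-(1-u)^n}u\ge\frac1{2u}.$$
The mean of (8) is now $\gtrsim N\theta^3/\log n\asymp(\log n)^2/N^2$.

Neither distribution of $r$ depends on the set-up, so we may average over its random numbers. □

## 4. RANDOM RANKS

Lemma 5 concentrates curvature at one quantile, and this cannot be done at most quantiles simultaneously. For a typical rank Step 4 therefore converges cubically. But an exact generator must also verify its error bound, and this reduces the last exponent from $9\cdot3^{t-1}$ to $7\cdot3^{t-1}$.

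THEOREM 9. *Theorem 7 holds for $\bar E(n,N)$ with $D_t$ replaced by $\bar D_t$, where $\bar D_0=3$ and $\bar D_t=7\cdot3^{t-1}$ for $t\ge1$.*

PROOF. *Upper bound.* For $t\le1$ this follows from Theorem 7. Let $t\ge2$. By decreasing $N$ we may assume $N^{3^t}\le n$. Choose $t'$ with $D_{t'}\ge\bar D_t$ and build the table of Theorem 7 for $t'$.

Fix a large $K$. Call a rank *good* if $m(q)\ge1/K$ and, in the block of $x^*$, every interval $J\ni x^*$ satisfies $s(J)\le K(|J|+1/n)$. The points $x^*$ of different ranks are $\gtrsim1/n$ apart in block units. An interval violating the inequality therefore contains $O(ns(J)/K)$ of them. A finite family of intervals has a subfamily with the same union and overlap at most two, so $O(n/K)$ ranks fail in each block. Only $O(\log K)$ blocks are relevant. Hence all but a fraction $O(K^{-1}\log K)+o(1)$ of the ranks are good.

For a good rank, $d_0\lesssim_{K,t}1/N$, and (3) gives $d_i\lesssim_{K,t}N^{-3^i}$ for $i\le t$, with known constants. We modify Step 4. Before evaluating, move $z_{t-1}$ to the left and $z_t$ to the right by their error bounds, stopping at the ends of $Q$. Only the constants change, and now $z_{t-1}\le x^*\le z_t$. Thus $s^*\lesssim_{K,t}N^{-3^{t-1}}$ and
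$$s^*d^2\lesssim_{K,t}N^{-\bar D_t}.$$
The generator can test this bound for any rank, since it knows $s^*$ and $|F(z)-q|\asymp d$. If the test fails, it carries out $t'$ unmodified steps. In either case Step 7 costs $o(1)$ by Lemma 3. Hence $\limsup\bar E\le t+O_t(K^{-1}\log K)$, and we let $K\to\infty$.

*Lower bound.* Fix a small $\varepsilon>0$, and then a large multiple $K$ of 4. Let $G_0$ be the CDF of the density $1-16x^2/9$ on $[-3/4,3/4]$. Put $w_0=1/(KN)$ and $w_{j+1}=w_j^3/K$. The grids $w_j\mathbb Z$ are nested and cut the support into intervals of level $j$. Let $\chi_\varepsilon$ be a cut-off function like $\chi$, but equal to 1 on $[-1/2+\varepsilon,1/2-\varepsilon]$. For $j<t$ define
$$G_{j+1}(x)=G_j(x)+aw_j^3\sum_{Q\text{ of level }j}\xi_Q\,\chi_\varepsilon\Big(\frac{x-\operatorname{mid}Q}{w_j}\Big),$$
with independent $\xi_Q$ uniform on $[0,1]$. For small $a=a(\varepsilon,t)$ we have $G_j'''\le-1$ on the support, and $G_j=G_0$ near 0 and near the two ends. So all densities $G_j'$ lie in $\mathcal P_c$. We take $F=G_t$.

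Let $r$ be uniform, $q=r/(n+1)$ and $x_j=G_j^{-1}(q)$. Let $I_j$ be the closed interval of level $j$ containing $x_j$, provided that $q\in[\varepsilon,1-\varepsilon]$ and each $x_i$, $i\le j$, has distance at least $2\varepsilon w_i$ from $w_i\mathbb Z$. Otherwise put $I_j=\emptyset$.

An interval of length $w$ contains $x_0$ for at most $(n+1)w+1$ ranks. Hence $P(I_0=\emptyset)=O(\varepsilon)+o(1)$. As $r$ is independent of $F$ and of the set-up, the set-up evaluates in $I_0$ with probability $O(1/K)+o(1)$.

For $j<t$, condition on $r$, on all coefficients of levels below $j$, and on all $\xi_Q$ with $Q\not\subset I_j$. This determines $I_j$ and $F$ outside $I_j$. If $I_j\neq\emptyset$ and $K$ is large, then
$$x_{j+1}=G_j^{-1}(q-aw_j^3\xi_{I_j}),$$
because this point is within $O_\varepsilon(w_j^3)<\varepsilon w_j$ of $x_j$. In particular $I_{j+1}\subset I_j$. The conditional density of $x_{j+1}$ is constant up to a factor 2 on an interval of length at least $aw_j^3=aKw_{j+1}$. So $I_{j+1}$ is empty with conditional probability $O(\varepsilon)$, and Lemma 4 applies with $\pi=O(1/(aK))$.

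Put $w_{-1}=w_0$ and $I_{-1}=I_0$. Since $w_{t-1}w_t^2\asymp_{K,t}N^{-\bar D_t}$, the hypothesis says that
$$\sqrt n\,w_{t-1}w_t^2\to\infty. \tag{9}$$
When $I_t\ne\emptyset$, the difference $X-x_t$ is of order $n^{-1/2}$ in probability, so $X\in I_t$ with probability tending to 1. Apart from an event of probability $O_t(\varepsilon+1/(aK))+o(1)$, the following therefore holds: $I_t\ne\emptyset$, the set-up misses $I_0$, and for every $j<t$ there is a first evaluation in $I_j$, which lies outside $I_{j+1}$.

One more evaluation is needed. Suppose $I_t\ne\emptyset$. With $z=x-x_t$ and a small $a'=a'(\varepsilon)$ consider
$$F^\pm(x)=F(x)\mp a'w_{t-1}\,(\varepsilon w_t\pm z)_+^2\;\chi\big(z/(\varepsilon w_{t-1})\big).$$
The third derivative of the added term consists of a nonpositive point mass and a function of size $O(a'/\varepsilon)$. So both densities belong to $\mathcal P_c$. The supports $S^\pm$ of the added terms lie in $I_{t-1}$, and $S^+\cap S^-\subset I_t$.

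We have $|F^\pm(x_t)-q|=a'\varepsilon^2w_{t-1}w_t^2$. By (9) we can choose $\rho$ with $\sqrt n\rho\to\infty$ and $\rho=o(w_{t-1}w_t^2)$. By Chebyshev's inequality, the event $|X-x_t|\le\rho$ has probability tending to 1 under $F$ and to 0 under $F^\pm$, uniformly in $F$ and $r$. A run that avoids $S^\pm$ is the same under $F$ and $F^\pm$. So under $F$, with probability tending to 1, there are evaluations in both $S^+$ and $S^-$.

For $t=0$ this gives an evaluation in $I_0$. For $t\ge1$ the first evaluation in $I_{t-1}$ cannot lie in both sets, so there is a second one in $I_{t-1}$. In all we have $t+1$ evaluations after the set-up. Let $n\to\infty$, then $K\to\infty$, then $\varepsilon\to0$. □

## 5. COMPARISON OF METHODS

**One fixed rank.** The algorithms of Hörmann and Derflinger [2002] have marginal times that are bounded in $n$. By Theorem 6, no choice of starting point or root finder can make the set-up bounded as well over all log-concave densities. For the maximum, order $\log n$ evaluations are necessary even when the mode and the support of $f$ are known. For the median, the count $\log_2\log_2n$ of a quadratically convergent iteration is optimal up to an additive constant, and higher derivatives do not reduce it.

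**Varying ranks.** Table 1 lists the thresholds of Theorems 7 and 9. With a table of size $n^\alpha$, asymptotically $t$ evaluations per variate suffice if $\alpha$ is above the entry, and $t+1$ are necessary if it is below.

| $t$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| worst rank | 1/6 | 1/14 | 1/30 | 1/62 | 1/126 |
| uniformly random rank | 1/6 | 1/14 | 1/42 | 1/126 | 1/378 |

Table 1. Critical exponents of the table size

**Large tables.** Transformed density rejection achieves $O(N^{-2})$ for one rank. Theorem 8 shows how much of this rate a common table for all ranks can keep. The loss is a factor of order $(\log n)^2$ for $\sqrt n/(\log n)^2\le N\le n$, and of order $\sqrt n/N$ for smaller $N$ down to $n^{1/6}$.

These comparisons count evaluations only. We have not optimized the constants or the arithmetic of OSTAB and make no claim about its running time. The lower bounds concern generators that work for the whole class, not those designed for a single distribution.

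## 6. CONCLUSION

For $T_c$-concave densities with known mode and $-1<c\le0$, we have determined the order of the number of evaluations needed to generate any single order statistic exactly. We have also found the table sizes at which each further evaluation can be saved, both for the worst rank and for a random rank. The constant in front of $\log(n/k)$ and the precise cost at the thresholds remain open.

## REFERENCES

ARXIV:2612.46638. Minimax-optimal root finding for monotone concave functions. Preprint.

BIRMAN, M. S. AND SOLOMYAK, M. Z. 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik 73*, 331–355.

BRENT, R., WINOGRAD, S., AND WOLFE, P. 1973. Optimal iterative processes for root-finding. *Numer. Math. 20*, 327–341.

CHEWI, S., GERBER, P., LU, C., LE GOUIC, T., AND RIGOLLET, P. 2022. The query complexity of sampling from strongly log-concave distributions in one dimension. In *Proc. 35th Conference on Learning Theory*. arXiv:2105.14163.

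DEVROYE, L. 1980. Generating the maximum of independent identically distributed random variables. *Comput. Math. Appl. 6*, 305–315.

DEVROYE, L. 1984. A simple algorithm for generating random variates with a log-concave density. *Computing 33*, 247–257.

DEVROYE, L. 1986. *Non-Uniform Random Variate Generation*. Springer-Verlag, New York.

DEVROYE, L. 2026. The acceptance-complement method revisited. arXiv:2607.21275.

GILKS, W. R. AND WILD, P. 1992. Adaptive rejection sampling for Gibbs sampling. *Applied Statistics 41*, 337–348.

HÖRMANN, W. 1995. A rejection technique for sampling from T-concave distributions. *ACM Trans. Math. Software 21*, 182–193.

HÖRMANN, W. AND DERFLINGER, G. 2002. Fast generation of order statistics. *ACM Trans. Model. Comput. Simul. 12*, 83–93.

HÖRMANN, W. AND LEYDOLD, J. 2003. Continuous random variate generation by fast numerical inversion. *ACM Trans. Model. Comput. Simul. 13*, 347–362.

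NEMIROVSKY, A. S. AND YUDIN, D. B. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.
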